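# Attackability of Arbitrary Classifiers on Independent Discrete Attributes: A Sharp, Alphabet-Free "It Ain't Over Till It's Over" Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for evasion attack on discrete data usually require a regular classifier. We study arbitrary binary classifiers, and assume instead that the $n$ attributes are independent. We show that a few sensitive attributes together with a random set form a support through which one of the two labels can be forced on almost every input. For a fixed failure probability, a polynomial-time black-box attacker finds such a support of size $O(n/\log n)$ and changes only $O(\sqrt n)$ of its attributes per input. These bounds do not depend on the number of values per attribute. The number of changes is optimal. If the probabilities of all attribute values are bounded below, any label of constant probability can be targeted, and the support size is then optimal too.

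The main theorem behind the attack is an "It Ain't Over Till It's Over" theorem for every finite product space, with an exponent that is optimal up to an absolute constant. On the Boolean cube it removes both logarithmic losses from the theorem of Eldan, Wigderson and Wu.

## 1 INTRODUCTION

Classifiers of medical records and intrusion logs read attributes with thousands of possible values, many of them rare. Wang et al. [1] asked when such a classifier can be attacked efficiently, and proposed conditions based on smoothness and weak submodularity. They also introduced a shared-support attack (their Eq. (9)). There the attacker fixes one set of attributes for a whole population, and chooses the changes inside that set separately for each input. In their experiments this set overlapped with the attributes of high one-factor-at-a-time sensitivity. They left the overlap unexplained.

This suggests two questions.

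- **Is sensitivity enough to choose a shared support, whatever the classifier?**
- **Can one attack have a small support, few changes per input and polynomial running time?**

We answer both for binary classifiers on independent attributes and random inputs. Our contributions are as follows.

- **A sharp attackability theorem.** Suppose that all sensitivities are at most $\delta^{50}$, and free a random $\rho$-fraction of the attributes. Call a label *locked* if a random rewrite of the free attributes produces it with probability at least $1-\delta$. The probabilities that the two labels are locked have product at most $100\,\delta^{c\rho}$, for an absolute $c>0$ (Theorem 1).
- **A link to sensitivity.** For fixed $\rho$ and failure probability, only a bounded expected number of attributes must be chosen deliberately. They are the most sensitive attributes of a randomly masked classifier. The rest of the support can be random (Corollary 1.1).
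- **An efficient attack.** With label queries and samples of the attributes, one label can be forced with probability $1-\varepsilon$. The support has size $O(n\log(1/\varepsilon)/\log n)$, and each input needs $O(\sqrt{n\log(1/\varepsilon)})$ changes (Theorem 4).

When rare values are allowed, the attacker cannot always choose which label is forced. We also give targeted versions under a lower bound on the value probabilities.

## 2 RELATED WORK

Lei et al. [2] and Wang et al. [1] analyze greedy attacks under structural conditions on the classifier. We use neither analysis. For arbitrary classifiers on product spaces, Etesami, Mahloujifar and Mahmoody [3] find attacks with $O(\sqrt n)$ changes in polynomial time. Their attacker needs write access to all $n$ attributes. We use their algorithm as a subroutine.

A shared support is an influential coalition in the sense of collective coin flipping. Kahn, Kalai and Linial [4] found coalitions of size $O(n/\log n)$ for uniform bits. Filmus et al. [5] treated biased bits, using random coalitions for rare values. For arbitrary alphabets, Chattopadhyay and Gurumukhani [6] obtained size $O(n/\sqrt{\log n})$, resolving a conjecture of Friedgut. Friedgut [7] has since approached that problem through his junta theorem. Theorem 4 implies size $O(n/\log n)$, but the existence of a small coalition is not our main point. We show that nearly all of it can be random, and that it can be found and used efficiently with few changes.

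The closest work concerns the "It Ain't Over Till It's Over" conjecture of Friedgut and Kalai. It says that a function with small influences stays undecided under a random restriction. Mossel, O'Donnell and Oleszkiewicz [8] proved it by an invariance principle, whose bounds deteriorate when values are rare. Eldan, Wigderson and Wu [9] proved the strongest version known to us, for uniform bits. Suppose the variance is $\Omega(1)$, the influences are at most $\tau$, and
$$\rho=\Omega\big(\log\log(1/\tau)/\log(1/\tau)\big).$$
For $p\ge\tau^{\Theta(\rho)}$, they show that the restricted variance exceeds $p^{\tilde\Theta(1/\rho)}$ except with probability $p$. Theorem 1 removes the $\log\log$ factor and the logarithm hidden in $\tilde\Theta$. It also gives a form that holds on every finite product space.

Our proof borrows several techniques: sorting and binary expansion [10], integration of hypercontractivity over the noise rate [11], the passage from entropy inequalities to reverse hypercontractivity [12], decision-tree regularization [13], and a hybrid argument [14]. The new steps are the entropy inequality of Theorem 2 and the decoupling in Appendix C.

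## 3 ATTACKABILITY ANALYSIS

An instance $x$ is drawn from a product measure $\mu$ on a finite space $\Omega=\prod_{i\le n}\Omega_i$. A classifier is a map $h:\Omega\to\{0,1\}$. We also consider scores $f:\Omega\to[0,1]$.

Write $f_S=E_Sf$ for the average of $f$ over the attributes in $S$. Thus $h_S(x)$ is the probability that a random rewrite of $S$ gives label 1. An *$i$-fibre* is the restriction of a function obtained by fixing every attribute except $i$. The notation $R\sim\rho$ means that $R$ contains each attribute independently with probability $\rho$, independently of $x$. Finally, $\operatorname{Ent}(w)=E[w\ln w]-Ew\ln Ew$.

### 3.1 Sensitivity Based Attackability Conditions

**Definition 1.** *Let $x^{(i)}$ be $x$ with attribute $i$ resampled. The sensitivity and the masked sensitivity of attribute $i$ are*
$$\sigma_i(f)=E|f(x)-f(x^{(i)})|,\qquad \sigma_i^t(f)=E_{R\sim t}\,\sigma_i(f_{R\setminus i}).$$

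Jensen's inequality gives
$$\sigma_i(f_S)\le\sigma_i(f),\qquad E|f-E_if|\le\sigma_i(f),\qquad \sigma_i(f)^2\le2\|f-E_if\|_2^2.\tag{1}$$
Let $f=\sum_Tf^{=T}$ be the orthogonal (Efron–Stein) decomposition. Since $d(1-t)^{d-1}\le1/t$ and $\operatorname{Var}f\le1/4$,
$$\sum_iE_{R\sim t}\,\sigma_i(f_{R\setminus i})^2\le2\sum_T|T|(1-t)^{|T|-1}\|f^{=T}\|_2^2\le\frac1{2t}.\tag{2}$$

**Theorem 1.** *Let $c=1/32000$, $0<\rho\le1/2$ and $0<\delta<1$. Let $f:\Omega\to[0,1]$ satisfy $\sigma_i(f)\le\delta^{50}$ for all $i$. Draw $R\sim\rho$ and $x\sim\mu$.*

*(a) On every finite product space,*
$$P[f_R(x)\le\delta]\cdot P[f_R(x)\ge1-\delta]\le100\,\delta^{c\rho}.$$

*(b) If every attribute value has probability at least $\lambda$, then*
$$P[f_R(x)\le\delta]\cdot Ef\le2\,\delta^{c\rho/\log_2(2/\lambda)}.$$

The proof is in Appendix C.

**Remark 1.** For uniform bits, apply (b) to $f$ and $1-f$. If $f$ is Boolean with variance $\Omega(1)$ and sensitivities at most $\tau$, then for $\tau^{c\rho/100}\le p\le1/2$ the restricted variance is at least $p^{O(1/\rho)}$, except with probability $O(p)$. This is informative as soon as $\rho$ exceeds a constant times $1/\log(1/\tau)$.

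### 3.2 Attackability of Scores with a Floor

Rare values that lower the score obstruct an attacker who wants to raise it. We first treat scores without this obstruction.

**Definition 2.** *A function has floor $q$ if there are sets $Z_i\subseteq\Omega_i$ with $\mu_i(Z_i)\ge q$ such that every $i$-fibre attains its minimum at every point of $Z_i$.*

**Theorem 2.** *Let $0<\eta<1/4$. Let $g:\Omega\to[0,1]$ have floor $1/4$ and satisfy $\sigma_i(g)\le\eta^{10}$ for all $i$. Put $G=g+\eta$. For $0<|p|\le1/4$,*
$$\operatorname{Ent}(G^p)\le2000\sum_i p\,E\big[(E_iG)^p-G^p\big].\tag{3}$$

The proof is in Appendix B. Each term on the right is nonnegative, because $u\mapsto pu^p$ is concave.

**Theorem 3.** *Let $0<\eta<1/4$, $0<\rho\le1/2$ and $\gamma=\rho/8000$. If $f:\Omega\to[0,1]$ has floor $1/2$ and $\sigma_i^{\rho/2}(f)\le\eta^{10}$ for all $i$, then*
$$E_{R\sim\rho,\,x}\big[(f_R(x)+\eta)^{-\gamma}\big]\cdot Ef\le1.$$
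*In particular, $P[f_R(x)\le\eta]\cdot Ef\le2\eta^\gamma$.*

Ordinary reverse hypercontractivity [12] bounds negative moments of the average $E_Rf_R$. Theorem 3 bounds them for $f_R$ itself, which is what allows one support to serve many inputs.

*Proof.* Add a symbol $*$ to each attribute, and let $E_t$ denote expectation under $\bigotimes_i((1-t)\mu_i+t\delta_*)$. Let $g(u)$ be the average of $f$ over the starred attributes of $u$, and put $G=g+\eta$. For every $t$, averaging $G$ over attribute $i$ is the same as starring that attribute.

Let $\rho/2\le t\le\rho$. Then $g$ has floor $(1-t)/2\ge1/4$. A star represents an average over a fresh value, so Jensen's inequality gives
$$\sigma_i(g)\le\sigma_i^t(f)\le\sigma_i^{\rho/2}(f)\le\eta^{10}.$$
Hence Theorem 2 applies. Write $\Gamma$ for the sum in (3), and put $\Phi(t,p)=p^{-1}\ln E_tG^p$. Direct differentiation gives
$$\partial_t\Phi=\frac{\Gamma}{(1-t)p^2E_tG^p},\qquad \partial_p\Phi=\frac{\operatorname{Ent}(G^p)}{p^2E_tG^p}.$$
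The function $\Phi$ extends continuously to $p=0$. By (3), it is nondecreasing along the path $p(t)=(3\rho/4-t)/2000$. Thus $\Phi(\rho,-\gamma)\ge\Phi(\rho/2,\gamma)$, that is,
$$E_\rho G^{-\gamma}\cdot E_{\rho/2}G^\gamma\le1.$$
Finally, $G^\gamma\ge g$ and $E_{\rho/2}\,g=Ef$. The last assertion is Markov's inequality. ∎

### 3.3 Link to the Sensitive Attributes

Averaging over the sensitive attributes leaves a score to which Theorem 1 applies. A preliminary random mask ensures that there are few of them.

**Corollary 1.1.** *Let $h$ be any classifier on a finite product space, let $\rho,\varepsilon\in(0,1/2]$, and put $\delta=(\varepsilon^2/100)^{1/(c\rho)}$. Draw $R_1,R_2\sim\rho$ independently, and set*
$$H=\{i:\sigma_i(h_{R_1})>\delta^{50}\},\qquad S=R_1\cup H\cup R_2.$$
*Then $E|H|\le\varepsilon^{-O(1/\rho)}$. For each $R_1$ there is a label $b$ such that, with probability at least $1-\varepsilon$ over $R_2$ and $x$, a random rewrite of $S$ produces $b$ with probability more than $\delta$.*

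*Proof.* By (1) and (2), $E|H|\le1/(2\rho\delta^{100})$. The score $f=h_{R_1\cup H}$ has sensitivity zero on $H$, and at most $\delta^{50}$ elsewhere by (1). Since $f_{R_2}=h_S$, Theorem 1(a) shows that one of its two tails has probability at most $\varepsilon$. ∎

The bound on $E|H|$ depends on neither $n$ nor the alphabets. So sensitivity identifies all the attributes that need to be selected. This gives a theoretical basis for the association observed in [1], although it does not analyze their particular greedy search.

## 4 PROVABLE QUALITY OF SENSITIVITY-GUIDED ATTACK

The attacker can query $h$ and sample from each $\mu_i$. We use the following result.

**Fact ([3, Theorem 1.1]).** *Given samples from a $d$-dimensional product measure and membership queries to a set of measure at least $\delta$, an algorithm running in time $\operatorname{poly}(d/(\delta\varepsilon))$ maps a random point into the set, changing $O(\sqrt{d\ln(1/(\delta\varepsilon))})$ coordinates, with probability at least $1-\varepsilon$.*

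```
Input: support budget K, failure probability ε, parameter Λ ≥ 1
ρ ← K/(300n);  δ ← (ε/2000)^(2Λ/(cρ))
Once:
    draw R1, R2 ~ ρ independently
    estimate every σ_i(h_R1) to within δ^50/4
    H ← the attributes whose estimate is at least 3δ^50/4
    S ← R1 ∪ H ∪ R2
For an instance x and a label b:
    keep x fixed outside S
    run the algorithm of [3] on S, with target set {h = b},
    measure bound δ and failure probability ε/2
```
**Algorithm 1: Sensitivity-Guided Shared-Support Attack**

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $h$ be any classifier on $n\ge2$ independent attributes, let $0<\varepsilon\le1/2$, and suppose*
$$C\Lambda\,\frac{n\ln(1/\varepsilon)}{\ln n}\le K\le n.$$
*Say that $b$ is forced if, with probability at least $1-\varepsilon$ over $x\sim\mu$ and the second phase, Algorithm 1 obtains label $b$ using at most $C\sqrt{\Lambda n\ln(1/\varepsilon)}$ changes, all inside $S$.*

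*The algorithm runs in time polynomial in $n$. With probability at least $0.9$ over its first phase, $|S|\le K$ and the following holds.*

*(a) If $\Lambda=1$, at least one label is forced.*

*(b) If all attribute values have probability at least $\lambda$ and $\Lambda=\log_2(2/\lambda)$, every label of probability at least $\varepsilon$ is forced.*

*Proof.* We have $\ln(1/\delta)=O(\Lambda(n/K)\ln(1/\varepsilon))$. For large $C$, the hypothesis makes $n$ large and gives $\delta^{-100}\le\sqrt n$ and $\rho\ge1/\ln n$.

A mean of $O(\delta^{-100})$ queries estimates a value of $h_{R_1}$ with expected error at most $\delta^{50}/16$. Average the absolute differences of such estimates over $O(\delta^{-100}\log n)$ pairs $(x,x^{(i)})$. By Hoeffding's inequality, all the required estimates are accurate with probability at least $0.99$. The running time is polynomial.

When the estimates are accurate, $H$ contains every attribute with $\sigma_i(h_{R_1})>\delta^{50}$. It is contained in $H^+=\{i:\sigma_i(h_{R_1})\ge\delta^{50}/2\}$. By (2),
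$$E|H^+|\le2/(\rho\delta^{100})\le\rho n.$$
So $R_1\cup H^+\cup R_2$ has expected size at most $K/100$, and exceeds $K$ with probability at most $0.01$.

Apply Theorem 1 to $f=h_{R_1\cup H}$, and in case (b) also to $1-f$. For one label $b$ in case (a), and for each label $b$ of probability at least $\varepsilon$ in case (b),
$$P_{R_2,x}\big[\,P(h=b\mid x_{[n]\setminus S})\le\delta\,\big]\le\varepsilon/200.$$
With probability at least $0.98$ over $R_2$, the corresponding probabilities over $x$ are at most $\varepsilon/2$. For every other value of $x_{[n]\setminus S}$, the Fact applies to $x_S$. It fails with probability at most $\varepsilon/2$ and uses
$$O\big(\sqrt{K\ln(2/(\delta\varepsilon))}\big)=O\big(\sqrt{\Lambda n\ln(1/\varepsilon)}\big)$$
changes. ∎

## 5 TIGHTNESS ON EXPLICIT CLASSIFIERS

Two classical examples, majority and tribes (see [8, 9]), show which bounds cannot be improved.

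**Majority.** Take the majority of $n$ uniform bits. Fix $\rho,\delta\le1/2$ and let $n\to\infty$. All sensitivities tend to zero. The score $h_R$ converges in law to $\mathcal N(Z\sqrt{(1-\rho)/\rho})$, where $Z$ is standard normal and $\mathcal N$ is its distribution function. Both tails in Theorem 1 therefore have probability $\Omega(\delta^{4\rho})$. So the exponent $c\rho$ is optimal up to the constant.

For fixed $\varepsilon\le1/4$, the central limit theorem also shows that forcing either label takes $\Omega(\sqrt{n\ln(1/\varepsilon)})$ changes, even with access to all attributes. This matches Theorem 4(a).

**Signature detector.** Take $m^w$ blocks of $w$ attributes, each uniform on $m\ge2$ values, so that $n=wm^w$. Let $h=0$ exactly when some block consists entirely of the value 1. Then $Eh\ge1/4$ and $\sigma_i(h)\le2\tau$, where $\tau=m^{-w}$. Moreover,
$$P[h_R=0]\ge1-e^{-(1-\rho)^w}\ge\tfrac12\,\tau^{2\rho/\log_2m}.$$
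Thus Theorem 1(b) needs both the logarithm in its exponent and sensitivities that are polynomially small in $\delta$.

A support of size at most $m^w/2$ misses at least half of the blocks. With probability more than $1/3$, one of these blocks fixes the label at 0. Forcing label 1 with $\varepsilon\le1/4$ therefore needs a support of size $\Omega(n\log m/\log n)$. This matches Theorem 4(b) for fixed $\varepsilon$. The case $w=1$, $m=n$ shows that part (a) cannot promise both labels.

## 6 CONCLUSION

On independent attributes, every binary classifier admits an efficient attack toward one of its labels through a sublinear shared support. The attack needs no more changes, in order of magnitude, than an unrestricted attacker needs in the worst case. Sensitivity determines the only part of the support that is not random.

The results are asymptotic and the constants are large. They do not cover dependent attributes or constraints that preserve the meaning of an input. We do not claim that the support size in Theorem 4(a), or the factor $\sqrt\Lambda$ in Theorem 4(b), is optimal.

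## A SORTING

We can approximate each $\mu_i$ by probabilities that are multiples of $2^{-J}$, and split each value into equally likely copies. So, when an inequality is continuous in $\mu$ and its sensitivity hypothesis has room to spare, it suffices to prove it for uniform attributes on $\{1,\dots,2^J\}$. We call this the *dyadic reduction*. It can be made to preserve floor $1/4$.

On a uniform space, *sorting in direction $j$* replaces every $j$-fibre by its nondecreasing rearrangement. This is the standard device used in [10].

**Lemma 1.** *Sorting once in each direction produces a nondecreasing function. It preserves the law of $f$ and any floor. It does not increase any $\sigma_i(f)$, and does not decrease $E\varphi(f_S)$ for any $S$ and convex $\varphi$.*

*Proof.* Consider one direction $j$. The law of $f$ and $\sigma_j(f)$ are unchanged. Sorting two vectors does not increase their $\ell_1$ distance, which handles the other sensitivities.

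If $j\in S$, then $f_S$ is unchanged. Otherwise, a $j$-fibre of $f_S$ is an average of $j$-fibres of $f$. The sum of its $k$ largest entries is at most the corresponding sum for the average of the sorted fibres, and the totals agree. Karamata's inequality gives the claim for $\varphi$.

Order statistics are monotone. Hence sorting in direction $j$ preserves pointwise inequalities and equalities between the slices of any other attribute. This gives the final monotonicity. It also preserves a floor, once each $Z_i$ is placed first. ∎

## B PROOF OF THEOREM 2

By Appendix A, assume that $G$ is nondecreasing on $\{1,\dots,2^J\}^n$ and that $\sigma_i(G)\le\eta^9/4$. Encode each attribute by a block of $J$ uniform bits, using the binary expansion of $x_i-1$. For a bit $j$, put $D_jw=w-E_jw$. Let $w=G^p$ and $L=\ln(1/\eta)$. Note that $\max w/\min w\le\eta^{-2|p|}$.

Call an $i$-fibre *steep* if its minimum is less than $\frac12E_iG$, and *mild* otherwise. Let $B_i$ be the indicator of steepness, which does not depend on $x_i$. On a steep fibre, the floor gives $E_i|G-E_iG|\ge\eta/4$. Therefore
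$$EB_i\le4\sigma_i(G)/\eta\le\eta^8.\tag{4}$$

### B.1 One Fibre

**Lemma 2.** *On an $i$-fibre, put $\Gamma_i=p\big[(E_iG)^p-E_iG^p\big]$. If the fibre is mild, then $\operatorname{Ent}_i(w)\le4\Gamma_i$. If it is steep, then*
$$\sum_{j\in\text{block }i}E_i|D_jw|\le492\,\Gamma_i/|p|.$$

*Proof.* By homogeneity, assume $E_iG=1$. Put
$$\psi(u)=\int_1^u(1-v^{p-1})\,dv\ge0.$$
Then $\Gamma_i=p^2E_i\psi(G)$.

*Mild fibres.* We have $\operatorname{Ent}_i(w)\le E_i\phi(G)$, where $\phi(u)=u^p\ln u^p-u^p+1$. For $u\ge1/2$, the number $v=u^{p-1}$ is less than 3. Hence
$$|\phi'(u)|=\frac{p^2v|\ln v|}{1-p}\le4p^2|1-v|=4p^2|\psi'(u)|.$$
Both functions vanish at 1, and both derivatives have the sign of $u-1$. So $\phi\le4p^2\psi$ on $[1/2,\infty)$.

*Steep fibres.* Let $U$ be an upper interval of measure $q$. Consider the pairs of values that differ only in the $j$-th most significant bit and are separated by $U$. Their upper endpoints have measure at most $\min(q,2^{-j})$. Thus
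$$\sum_jE_i|D_j1_U|\le\sum_{j\ge1}\min(q,2^{-j})\le3\sqrt q.$$
Let $u_0<1/2$ be the minimum of the fibre. Write
$$w=u_0^p+\int_{u_0}^\infty pu^{p-1}1_{\{G>u\}}\,du.$$
The set $\{G>u\}$ is an upper interval of measure at most $\min(1,1/u)$. Consequently
$$\sum_jE_i|D_jw|\le3|p|\Big(\int_{u_0}^1u^{p-1}du+\int_1^\infty u^{p-3/2}du\Big)\le3|p|\big(\psi(u_0)+5\big).$$
Now $\psi(u_0)\ge\int_{1/2}^1(u^{-3/4}-1)\,du>1/8$, so the last expression is at most $123|p|\psi(u_0)$. The floor gives $\Gamma_i\ge p^2\psi(u_0)/4$. ∎

### B.2 Revealing the Bits

Let $V$ contain each bit independently with probability $1-s$. Differentiating $E_V\operatorname{Ent}(E[w\mid V])$ in $s$ gives the chain rule
$$\operatorname{Ent}(w)=\int_0^1\sum_jE\,\operatorname{Ent}_j\big(E[w\mid V\cup j]\big)\,ds.\tag{5}$$
Here conditioning on $V$ means conditioning on the bits in $V$, and the outer expectation includes the choice of $V$.

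For $u\ge0$ put $Q_j(u)=(D_ju)^2/E_ju$, with $0/0=0$. This is convex in the two values of $u$ along bit $j$. On a uniform bit,
$$\tfrac12Q_j(u)\le\operatorname{Ent}_j(u)\le Q_j(u).$$
Fix a bit $j$ in block $i$. Split $E[w\mid V\cup j]=W_0+W_1$, where
$$W_0=E[(1-B_i)w\mid V\cup j],\qquad W_1=E[B_iw\mid V\cup j].$$
Then
$$\operatorname{Ent}_j(W_0+W_1)\le2Q_j(W_0)+2\min\Big\{Q_j(W_1),\frac{(D_jW_1)^2}{\min w}\Big\}.\tag{6}$$

**Mild part.** Let $\bar w$ be the conditional expectation of $w$ given $V\cup j$ and all bits outside block $i$. By convexity,
$$EQ_j(W_0)\le E[(1-B_i)Q_j(\bar w)]\le2E[(1-B_i)\operatorname{Ent}_j(\bar w)].$$
Sum over block $i$, integrate in $s$, and apply (5) inside each fibre. By Lemma 2, the first term of (6) contributes at most
$$4E[(1-B_i)\operatorname{Ent}_i(w)]\le16\,E\Gamma_i.$$

**Steep part.** Put $q_j=E[B_iQ_j(w)]$. Convexity gives $EQ_j(W_1)\le q_j$.

For the other term in the minimum, write $B_iD_jw=\chi_jv$. Here $\chi_j=\pm1$ is bit $j$, and $v$ depends only on the other bits. The Bonami–Beckner inequality [15, Chapter 9] states that $\sum_T(1-s)^{|T|}\hat v(T)^2\le\|v\|_{2-s}^2$. Together with Hölder's inequality and (4), it gives
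$$E(D_jW_1)^2=\sum_T(1-s)^{|T|}\hat v(T)^2\le\|v\|_2^2\,(EB_i)^{s/(2-s)}\le\eta^{4s}(\max w)\,q_j.$$
So the expected minimum in (6) is at most $q_j\min\{1,\eta^{4s-2|p|}\}$. Its integral over $s$ is at most $q_j(|p|+1/L)$.

If $w_0,w_1$ are the two values of $w$ along bit $j$, then
$$|D_jw|/E_jw=\tanh\big(\tfrac12|\ln(w_1/w_0)|\big)\le\min(1,|p|L).$$
By Lemma 2, the second term of (6), summed over block $i$, therefore contributes at most
$$2\,(|p|+1/L)\min(1,|p|L)\,\frac{492}{|p|}\,E\Gamma_i\le1968\,E\Gamma_i.$$
Adding the two parts and summing over $i$ proves (3). ∎

## C PROOF OF THEOREM 1

We use one observation throughout. Suppose that $x_i$ is generated from several independent variables. Resampling any subset of them changes $f$ by at most $2\sigma_i(f)$ in expectation. Indeed, by (1), the old and new values are each within $\sigma_i(f)$ of $E_if$ in $L^1$.

### C.1 Part (b)

The claim is trivial for $\delta\ge1/4$. Otherwise put $k=\lceil\log_2(2/\lambda)\rceil$ and $\gamma=\rho/(8000k)$. It suffices to show
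$$E(f_R+\delta)^{-\gamma}\cdot Ef\le1.$$
Make the dyadic reduction with $J\ge k$, keeping all original values at probability at least $\lambda/2$. Then sort. By Lemma 1, this does not decrease the left side.

Copies of a value have identical slices until their own direction is sorted. So the sorted $f$ is constant in $x_i$ on the lowest $2^{-k}$ fraction of the values.

Take independent uniform variables $u_{ij}\in(0,1]$, for $j\le k$, and put
$$x_i=\big\lceil2^J(\max_ju_{ij})^k\big\rceil,\qquad F(u)=f(x).$$
Each $x_i$ is uniform. The function $F$ depends on each $u_{ij}$ through a finite partition, so its domain can be regarded as finite.

The function $F$ is nondecreasing, and is constant as $u_{ij}$ ranges over $(0,1/2]$. Indeed, either another variable of that attribute exceeds $1/2$ and determines the maximum, or $x_i$ stays in the constant region. Thus $F$ has floor $1/2$. Its sensitivities are at most $\delta^{10}$.

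Apply Theorem 3 to $F$, with $\eta=\delta$ and a mask $R'\sim\rho/k$. The attributes met by $R'$ are selected independently with probability at most $\rho$, so they can be enlarged to a set $R\sim\rho$. Given the masks, $f_R$ is a conditional expectation of $F_{R'}$. Jensen's inequality finishes the proof. ∎

### C.2 Part (a)

Put $\eta=\sqrt{2\delta}$. The claim is trivial if $\eta\ge1/4$ or $\rho<\eta$, so assume neither holds. Set
$$\gamma=\rho/8000,\qquad\beta=\eta^{\gamma/2}\ge\eta,\qquad\theta=\eta^{10},\qquad N=\lfloor\eta^{-24}\rfloor,\qquad\tau=\eta^{100}.$$

The convex function $\varphi(u)=(2-u/\delta)_+$ satisfies $1_{\{u\le\delta\}}\le\varphi(u)\le2\cdot1_{\{u\le\eta^2\}}$ on $[0,1]$. Apply Appendix A to $E\varphi(f_R)\cdot E\varphi(1-f_R)$. Since $60\beta\le100\,\delta^{c\rho}$, it suffices to prove
$$P[f_R\le\eta^2]\cdot P[f_R\ge1-\eta^2]\le15\beta\tag{7}$$
for nondecreasing $f$ on $\{1,\dots,2^J\}^n$ with all $\sigma_i(f)\le\tau$.

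Generate $x_i$ from three independent variables: a uniform value $l_i$ in the lower half, a uniform value $r_i$ in the upper half, and a fair bit $s_i$. Set $x_i=l_i$ if $s_i=0$, and $x_i=r_i$ otherwise. Write $\xi=(l,s,r)$ and $y_i=(s_i,r_i)$.

For fixed $l$, the function $y\mapsto f(l,y)$ has floor $1/2$. For fixed $r$, the function $1-f$ has floor $1/2$ in the variables $(s_i,l_i)$. We will show that the two tails are governed by events that depend mainly on $l$ and on $r$ respectively, and then decouple those events.

**Step 1: a decision tree.** Fix $l$, and draw independent thresholds $\theta_1,\dots,\theta_N$ uniformly from $[\theta/2,\theta]$. In round $k\le N$, let $F$ be $f(l,\cdot)$ restricted by the answers so far. Give each unqueried attribute the *score* $\sigma_i^{\rho/2}(F)$. If some score exceeds $\theta_k$, query $y_i$ for the least such $i$. Otherwise stop.

Let $I(\xi)$ be the set queried, and let $a(\xi)$ be the mean of the final restriction. Thus $a$ is the conditional expectation of $f$ given $l$, the thresholds and the answers. The tree has three properties.

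*(i) In each round, at most $N$ scores exceed $\theta/2$.* By (2), their number is at most $4/(\rho\theta^2)\le N$.

*(ii) $P[|I|=N]\le2\eta$.* Consider the energy $E_{R\sim\rho/2}\|F_R\|_2^2\in[0,1]$. By (1), querying $i$ raises its expectation by
$$\tfrac\rho2\,E_R\|F_{R\setminus i}-F_{R\cup i}\|_2^2\ge\tfrac\rho4(\theta/2)^2\ge\eta^{23}.$$
Hence $E|I|\le\eta^{-23}$, and Markov's inequality applies.

*(iii) $P[i\in I]\le4\tau/\theta$.* Let $\Delta_i$ be the absolute change in $f$ when $y_i$ is resampled. Then $E\Delta_i\le2\tau$. When the tree is about to query $i$, the conditional expectation of $\Delta_i$ is $\sigma_i(F)$. This is at least the score of $i$, which exceeds $\theta/2$.

Construct the symmetric tree for $1-f$, using independent thresholds. It knows $r$ and queries the pairs $(s_i,l_i)$. Call its queried set $I'(\xi)$ and its final mean $a'(\xi)$.

**Step 2: the trees govern the tails.** Let $F$ be the final restriction of the first tree, and put $g=F_{R\setminus I}(y)$. This is a conditional expectation of $f$ given information that includes $R$ and $x_{[n]\setminus R}$. Hence $E[g\mid R,x_{[n]\setminus R}]=f_R$, and Markov's inequality gives
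$$P[f_R\le\eta^2,\ g>\eta]\le\eta.$$
At a leaf with $|I|<N$, all scores are at most $\eta^{10}$. If also $a>\beta$, Theorem 3 bounds the conditional probability of $g\le\eta$ by $2\eta^\gamma/\beta=2\beta$. Using (ii) and symmetry, we obtain
$$P[f_R\le\eta^2]\le P[a\le\beta]+5\beta,\qquad P[f_R\ge1-\eta^2]\le P[a'\le\beta]+5\beta.\tag{8}$$
On a single input, $a$ and $a'$ are rarely both small:
$$P[a\le2\beta,\ a'\le2\beta]\le E\big[f\,1_{\{a\le2\beta\}}\big]+E\big[(1-f)1_{\{a'\le2\beta\}}\big]\le4\beta.\tag{9}$$

**Step 3: splicing two inputs.** Take independent inputs $\xi=(l,s,r)$ and $\xi'=(l',s',r')$. Put $I=I(\xi)$ and $I'=I'(\xi')$. Each tree keeps its own thresholds in all the runs below. Define
$$z_i=\begin{cases}\xi_i&i\in I,\\ \xi'_i&i\in I'\setminus I,\\ (l_i,s_i,r_i')&\text{otherwise.}\end{cases}$$
Let $\mathcal E$ be the event that
$$I\cap I'=\emptyset,\quad I(z)=I,\quad I'(z)=I',\quad|a(z)-a(\xi)|\le\beta,\quad|a'(z)-a'(\xi')|\le\beta.$$
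We claim that $P[\mathcal E^c]\le\eta$. By independence and (iii), the two sets intersect with probability at most $4N\tau/\theta$.

Let $l^*$ be $l$ with its entries in $I'$ taken from $l'$. Put $D=|f(l,y)-f(l^*,y)|$. We first show
$$ED\le2N\tau.\tag{10}$$
This is the hybrid argument of [14]. Fix $r'$, $s'$ and the second tree's thresholds. That tree then reads entries $i_1,\dots,i_d$ of $l'$, with $d\le N$. Let $l^{[k]}$ take the entries $i_{k+1},\dots,i_d$ from $l'$ and all others from $l$. Thus $l^{[0]}=l^*$ and $l^{[d]}=l$.

Condition on the first $k-1$ answers. They determine whether there is a $k$-th query, and its index $i_k$. The vector $l^{[k-1]}$ uses none of those answers, and each later answer is fresh when read. So $l^{[k-1]}$ has the product law. The vector $l^{[k]}$ replaces its entry $i_k$ by the independent value $l_{i_k}$. Since $y$ is independent of all this, the step costs at most $2\tau$ in expectation. Summing over $k$ proves (10).

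Now condition on $l$ and $l^*$. The vector $y$ and the first tree's thresholds are independent of them. Compare the runs of the first tree on $(l,y)$ and $(l^*,y)$. Let $D_k$ be the conditional expectation of $D$ given the history of the former run before round $k$.

If the runs agree so far, corresponding scores differ by at most $2D_k$. The runs can separate in round $k$ only if $\theta_k$ falls between two corresponding scores. By (i), at most $2N$ attributes are relevant. So this has conditional probability at most $8ND_k/\theta$. Averaging over $l,l^*$ as well, we have $ED_k=ED$. By (10), the runs separate with probability at most $16N^3\tau/\theta$.

If they never separate, their final means differ by at most the final conditional expectation of $D$. This exceeds $\beta$ with probability at most $2N\tau/\beta$.

When $I\cap I'=\emptyset$, the $l$-part of $z$ is $l^*$, and the $y$-part of $z$ agrees with $y$ on $I$. So if the two runs agree, the run on $z$ is the same as the run on $(l^*,y)$. The symmetric argument applies to the second tree. Altogether,
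$$P[\mathcal E^c]\le\frac{4N\tau}\theta+\frac{32N^3\tau}\theta+\frac{4N\tau}\beta\le4\eta^{66}+32\eta^{18}+4\eta^{75}\le\eta.$$

**Step 4: the law of the splice.** For fixed disjoint sets $U,U'$, let $z^{U,U'}$ be the splice formed with $U,U'$ in place of $I,I'$. It has the same law as $\xi$ and is independent of the thresholds. On $\mathcal E$, the sets used to form $z$ can be recovered from $z$. Hence, for any event $\mathcal A$ concerning an input and the thresholds,
$$P[\mathcal E,\ z\in\mathcal A]\le\sum_{U,U'}P\big[I(z^{U,U'})=U,\ I'(z^{U,U'})=U',\ z^{U,U'}\in\mathcal A\big]\le P[\xi\in\mathcal A].$$

Take $\mathcal A=\{a\le2\beta,\ a'\le2\beta\}$. The events $a(\xi)\le\beta$ and $a'(\xi')\le\beta$ are independent, and together with $\mathcal E$ they imply $z\in\mathcal A$. By (9),
$$P[a\le\beta]\cdot P[a'\le\beta]\le4\beta+\eta\le5\beta.$$
All these probabilities are at most 1. So (8) bounds the left side of (7) by $5\beta+10\beta=15\beta$. ∎
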